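# An Osgood threshold for exact conditioning of infinite-dimensional diffusion processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Baker et al. (2024) condition strong solutions of Hilbert space-valued stochastic differential equations (SDEs) on a terminal event, assuming that its probability is Fréchet differentiable in the initial value. We determine when this assumption can hold for all events. If the coefficients are locally Lipschitz, or only locally Osgood continuous, it never does, because a compact set can be reached only from a σ-compact set of initial values. Consequently there are no transition densities, and scores blow up as more basis coefficients are observed. This threshold is sharp. For *every* modulus of continuity that violates Osgood's condition, we construct a drift with that modulus and a smooth trace-class noise for which the SDE has strong solutions, smooth positive transition densities, and an exact bridge between any two points.

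## 1 Introduction

An elliptic diffusion in $\mathbb R^d$ with smooth bounded coefficients can be conditioned on any end point, since the score of its transition density supplies the extra drift. Baker et al. (2024) carry this method to non-linear SDEs in a Hilbert space. Their exact matching result needs a strong solution, so that Itô's formula applies, and a smooth transition operator, so that the score exists. Each property has many examples. This paper asks whether one equation can have both.

The two properties compete. Smoothing of all Borel sets forces solutions from every initial value into one σ-compact set, so the equation must remove arbitrary high-frequency perturbations instantly. Usually an unbounded linear operator does this, but we show that strong solvability excludes such operators. The non-linear coefficients must therefore remove a small perturbation in finite time. The scalar equation $\dot r=-\omega(r)$ reaches zero in finite time exactly when $\int_0^1 dr/\omega(r)<\infty$. We prove that the same integral decides the infinite-dimensional problem.

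## 2 Related work and contributions

### 2.1 Related work

Goldys and Maslowski (2008) construct Ornstein–Uhlenbeck bridges in Hilbert space. Baker et al. (2024) treat non-linear equations with strong solutions. The examples they cite of smoothing for all Borel sets rely on an unbounded generator. Pieper-Sethmacher et al. (2024) extend the $h$-transform to mild solutions with Lipschitz drift and additive noise, and obtain bridges when a suitable transition density exists.

Continuity of transition probabilities for all Borel sets is the strong Feller property. For linear equations with additive noise it is characterised by a range condition on the covariance (Da Prato and Zabczyk, 2014, Chapter 9). Sufficient conditions for non-linear equations go back to Peszat and Zabczyk (1995) and others. Failure is known for particular models, including wave and beam equations (Tolomeo, 2020) and lifts of Volterra equations (Hamaguchi, 2023). We know of no earlier obstruction covering all locally Lipschitz coefficients with multiplicative noise. Nor do we know an earlier equation with continuous, everywhere defined coefficients and trace-class noise that smooths all Borel sets in infinite dimensions.

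Several ingredients have precedents. Lemma 5.1 is a stochastic counterpart of the failure of maximal $L^1$-regularity (Guerre-Delabrière, 1995). Osgood test functions are standard in non-confluence proofs (Fang and Zhang, 2005). Our averaging over widely spaced projections resembles the construction of quasicentral approximate units (Arveson, 1977). Building homeomorphisms of infinite-dimensional spaces from tail norms is an idea of Kadec; see Bessaga and Pełczyński (1975).

### 2.2 Contributions

1. We prove that strong solutions with locally Osgood coefficients never have transition densities or smooth all Borel sets, whatever the noise.
2. For every non-Osgood modulus, we construct strong solutions that do both, and we give their exact bridges explicitly.
3. We show that the three assumptions of Baker et al. cannot hold together for all Borel sets.
4. For mild solutions with Lipschitz coefficients, we show that transition densities require a compact semigroup.

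## 3 Problem Statement

Let $H$ be an infinite-dimensional separable real Hilbert space. Fix an orthonormal basis $(e_n)$ and write $x_n=\langle x,e_n\rangle$. Let $\Pi_N$ be the projection onto $H_N=\operatorname{span}(e_1,\dots,e_N)$. We consider

$$dX(t)=[AX(t)+F(X(t))]\,dt+B(X(t))\,dW(t),\qquad X(0)=\xi. \tag{1}$$

Here $W$ is a cylindrical Wiener process on a separable Hilbert space $U$, and $A$ generates a strongly continuous semigroup $S$. The maps $F:H\to H$ and $B:H\to\mathrm{HS}(U,H)$ are continuous. Any covariance operator is absorbed into $B$, and norms of $B$ are Hilbert–Schmidt norms.

Write $P(\xi,t,\Gamma)=\mathbb P(X(t,\xi)\in\Gamma)$. Baker et al. use the following assumptions.

**Assumption 3.1.** For every $\xi\in H$, equation (1) has a unique strong solution $X(t,\xi)$ on $[0,T]$, and it is Markov.

**Assumption 3.2.** Almost surely, $X(t,\xi)$ has two Fréchet derivatives in $\xi$, both continuous on $[0,T]\times H$.

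**Assumption 3.3.** The map $(t,\xi)\mapsto P(\xi,t,\Gamma)$ is of class $C^{1,2}$ on $(0,T]\times H$.

Their exact matching argument uses Assumptions 3.1 and 3.3. With $h(t,\xi)=P(\xi,T-t,\Gamma)$, it gives the conditioned equation

$$dX^c=\big[AX^c+F(X^c)+B(X^c)B(X^c)^*\nabla\log h(t,X^c)\big]dt+B(X^c)\,dW. \tag{2}$$

**Problem 3.1.** How regular can $F$ and $B$ be if Assumption 3.1 holds and Assumption 3.3 holds for every Borel set $\Gamma$?

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. The last requirement is only a normalisation. We call $\omega$ *Osgood* if $\int_0^1dr/\omega(r)=\infty$. The coefficients *have modulus $\omega$* on a set if, for some $C$ and all $x,y$ in that set,

$$|F(x)-F(y)|\le C\omega(|x-y|),\qquad \|B(x)-B(y)\|^2\le C|x-y|\,\omega(|x-y|). \tag{3}$$

They are *locally Osgood* if each point has a neighbourhood on which they have some Osgood modulus. This includes all $C^1$ coefficients.

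Our answer to Problem 3.1 is that **such an equation exists with modulus $\omega$ if and only if**

$$\int_0^1\frac{dr}{\omega(r)}<\infty .$$

## 4 Background

### 4.1 Strong solutions

A strong solution is a continuous adapted process that satisfies the integrated form of (1), with $X(s)\in D(A)$ for almost every $s$ and $\int_0^T|AX(s)|\,ds<\infty$ almost surely. Every strong solution is also a mild solution:

$$X(t)=S(t)\xi+\int_0^tS(t-s)F(X(s))\,ds+\int_0^tS(t-s)B(X(s))\,dW(s). \tag{4}$$

### 4.2 Transition densities in infinite dimensions

We say that (1) *has densities at time $t$* if the laws $P(\xi,t,\cdot)$, $\xi\in H$, are absolutely continuous with respect to one σ-finite Borel measure. This holds whenever $P(\cdot,t,\Gamma)$ is continuous for every Borel $\Gamma$: take the measure $\sum_j2^{-j}P(\xi_j,t,\cdot)$ for a dense sequence $(\xi_j)$.

A set is *σ-compact* if it is a countable union of compact sets. Every σ-finite Borel measure on $H$ is carried by such a set. By Baire's theorem, every such set has dense complement.

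## 5 Method

We first give the obstruction and then the matching construction. The main text outlines each argument, and Appendix A contains the full proofs.

### 5.1 The obstruction

**Lemma 5.1.** *If (1) has a strong solution from every $\xi\in H$, then $A$ is bounded.*

*Proof outline.* If $A$ is unbounded, some orbit $S(t)\xi$ has infinite variation along a rapidly decreasing sequence of times. The noise is too small at those times to account for this. See Appendix A.1.

**Theorem 5.2.** *Suppose that the coefficients are locally Osgood and that (1) has a strong solution from every initial value. For every σ-compact $K\subset H$ there is a σ-compact $K^*\subset H$ such that every strong solution started outside $K^*$ almost surely avoids $K$ throughout $[0,T]$.*

*Proof outline.* We average the squared distances to many widely spaced subspaces $H_N$. This average obeys scalar Osgood bounds, which prevent it from becoming small. See Appendix A.2.

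To state the consequences for discretised observations, define the cylinder sets

$$\Gamma_N(y)=\{x\in H:\lfloor2^Nx_i\rfloor=\lfloor2^Ny_i\rfloor\text{ for }1\le i\le N\}.$$

**Corollary 5.3.** *Let Assumption 3.1 hold with locally Osgood coefficients.*

1. *For every σ-finite measure $\mu$ and all $\xi$ outside a σ-compact set, $P(\xi,t,\cdot)$ is singular to $\mu$ for every $t\le T$. In particular, there are no densities at any time.*
2. *If $\Gamma$ is σ-compact, then $P(\cdot,t,\Gamma)$ is discontinuous at every point where it is positive.*
3. *Fix $\xi_0$ and $t<T$. Let $X=X(\cdot,\xi_0)$ and $h_N(t,\xi)=P(\xi,T-t,\Gamma_N(y))$, with observed value $y=X(T)$. Almost surely, the Lipschitz constant of $\log h_N(t,\cdot)$ on every ball centred at $X(t)$ tends to infinity with $N$.*

In part 3, the Lipschitz constant is taken to be infinite if $h_N$ vanishes somewhere in the ball.

The next two results concern pathwise smoothness and mild solutions. They are proved, along with the corollary, in Appendix A.3.

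**Proposition 5.4.** *Under Assumptions 3.1 and 3.2, there are no densities at sufficiently small times. Hence Assumption 3.3 fails for some Borel set.*

**Proposition 5.5.** *Let $F$ be Lipschitz. Let $B$ be either Lipschitz into $\mathrm{HS}(U,H)$, or a constant bounded operator with $\int_0^T\|S(t)B\|^2dt<\infty$. If the mild solutions have densities at every $t\in(0,T]$, then $S(t)$ is compact for every $t>0$.*

### 5.2 Exact matching beyond the threshold

**Theorem 5.6.** *Let $\omega$ be a modulus that is not Osgood. There is an equation (1), with $A=0$ and $U=H$, that has the following properties.*

1. *$|F(x)-F(y)|\le C\omega(|x-y|)$ on $H$. The map $B$ is $C^\infty$ and is bounded together with each derivative. Every $B(x)$ is injective with dense range.*
2. *Assumption 3.1 holds for every $T$.*
3. *For every Borel set $\Gamma$, the map $(t,\xi)\mapsto P(\xi,t,\Gamma)$ is Fréchet $C^\infty$ on $(0,\infty)\times H$.*
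4. *$P(\xi,t,dy)=p_t(\xi,y)\,\mu(dy)$, where $\mu$ is a probability measure of full support and $p$ is positive and $C^\infty$ on $(0,\infty)\times H\times H$.*
5. *For all $\xi,y\in H$, equation (2) with $h(t,x)=p_{T-t}(x,y)$ has a unique strong solution from $\xi$ on $[0,T)$. It converges almost surely to $y$ as $t\uparrow T$. These solutions give the conditional laws of $X(\cdot,\xi)$ given $X(T,\xi)=y$.*

Section 5.3 defines the equation, and Appendix A.6 verifies these properties.

### 5.3 Defining the equation

We use non-linear coordinates in which the process is a sequence of independent Ornstein–Uhlenbeck processes. First we regularise the modulus.

**Lemma 5.7.** *There is a smooth non-increasing $G:(0,\infty)\to[1,\infty)$ such that, with $\alpha(s)=sG(s)$:*

- *$G(r^2)\le2\omega(r)/r$, and $\tau(s):=\int_0^sdr/\alpha(r)$ is finite;*
- *$s^{1/8}G(s)$ is non-decreasing;*
- *$0<\alpha'\le G$, $|\alpha''(s)|\le CG(s)/s$, and $|(1/\alpha)^{(k)}(s)|\le C_ks^{-k-1}$ for $k\ge0$;*
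- *$\lambda_n:=G(4^{-n})$ satisfies $\lambda_n/n\to\infty$.*

Put $\varepsilon_n=4^{-n}$ and define

$$Z_n(x)=\varepsilon_n+\sum_{m\ge n}x_m^2,\qquad \Theta_n(x)=x_n\exp\big(\lambda_n\tau(Z_n(x))\big). \tag{5}$$

For $\delta>0$, let $\mathcal E_\delta$ be the Hilbert space of sequences with norm $\|y\|_\delta^2=\sum_ne^{-2\delta\lambda_n}y_n^2$. Let $\mathcal E=\bigcap_{\delta>0}\mathcal E_\delta$, with the topology given by all these norms.

**Lemma 5.8.** *The map $\Theta=(\Theta_n)$ is a homeomorphism from $H$ onto $\mathcal E$, and it is $C^\infty$ as a map into each $\mathcal E_\delta$. It maps each $H_N$ bijectively onto itself.*

Both lemmas are proved in Appendix A.4. Our process will be $X=\Theta^{-1}(Y)$, where

$$dY_n=-\lambda_nY_n\,dt+\sigma_n\,dW_n,\qquad\sigma_n=e^{-\sqrt{n\lambda_n}}. \tag{6}$$

To find its coefficients, set $b_n=\lambda_n/\alpha(Z_n)$, which is non-decreasing in $n$. For $x\in H$ and $v\in H_N$, put

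$$u_n=\sum_{m\ge n}x_mv_m,\qquad (Lv)_n=2b_nx_nu_n.$$

Then $L=L(x)$ preserves $H_N$, and

$$D\Theta_n(x)v=e^{\lambda_n\tau(Z_n)}\big((I+L)v\big)_n. \tag{7}$$

Summation by parts gives

$$\langle Lv,v\rangle=2\sum_nb_nu_n(u_n-u_{n+1})\ge\sum_nb_n(u_n^2-u_{n+1}^2)\ge0.$$

Hence $|(I+L)v|^2\ge|v|^2+|Lv|^2$. So $M=(I+L)^{-1}$ exists on each $H_N$, consistently in $N$, and

$$\|M\|\le1,\qquad\|ML\|\le1. \tag{8}$$

Define

$$F_0(x)=-M(x)(\lambda_nx_n)_n\quad\Big(x\in\bigcup_NH_N\Big),\qquad \beta_n(x)=e^{-\lambda_n\tau(Z_n(x))}M(x)e_n\quad(x\in H).$$

The main estimate says that the unbounded drift in (6) becomes uniformly continuous in these coordinates.

**Lemma 5.9.** *$|F_0(x)-F_0(y)|\le C\omega(|x-y|)$ for $x,y\in H_N$, with $C$ independent of $N$.*

*Proof outline.* Backward induction bounds the decay rate of the $n$th coordinate by $2G(Z_n)$. We then control $DF_0$ using (8) and a Hardy inequality, and integrate along a segment. See Appendix A.5.

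We extend $F_0$ to $H$ by continuity and set

$$B(x)e_n=\sigma_n\beta_n(x),\qquad F=F_0+\tfrac12\sum_n\sigma_n^2(D\beta_n)\beta_n. \tag{9}$$

## 6 Examples

### 6.1 Brownian motion

For a trace-class Wiener process, the absence of densities is the classical Cameron–Martin singularity. Brownian bridges nevertheless exist. The obstruction therefore concerns the description of conditioning by densities and an $H$-valued score, and does not rule out conditional laws.

### 6.2 SDEs in shape space

Consider the shape model used by Baker et al., acting on closed curves. Take $H=L^2(\mathbb S^1,\mathbb R^2)$, $U=L^2(\mathbb R^2,\mathbb R^2)$, $A=0$, $F=0$ and

$$(B(x)f)(\theta)=\int_{\mathbb R^2}k(x(\theta)-z)f(z)\,dz,$$

where $k$ is Gaussian, or is any scalar kernel in $H^1(\mathbb R^2)$. Since $\|k(a-\cdot)-k(a'-\cdot)\|_{L^2}\le\|\nabla k\|_{L^2}|a-a'|$, we have

$$\|B(x)-B(x')\|^2\le2\|\nabla k\|_{L^2}^2|x-x'|^2.$$

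Corollary 5.3 applies. In the real Fourier basis, the scores for increasingly precise observations of a typical terminal curve have no bound, uniform in $N$, on any ball of $H$ around the current shape.

### 6.3 Logarithmic moduli

If $\omega(r)=r\log^a(1/r)$ near zero, with $a\ge0$, then smoothing of all Borel sets by strong solutions is impossible for $a\le1$ and possible for every $a>1$.

## 7 Conclusion, limitations and future work

Osgood's condition is the exact limit of the smooth-transition approach to conditioning strong solutions. On the regular side, that approach must restrict the target sets. Immediately beyond it, there are equations that can be conditioned on every set of positive probability and on every point.

The obstruction concerns dependence on the initial value over all of $H$. It does not exclude densities on a σ-compact family of initial shapes, or scores defined only in the noise directions. It also does not affect inexact matching at a fixed noise level. Our example uses multiplicative noise, and we do not know whether the same smoothness is attainable with additive noise.

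## A Proofs

### A.1 Proof of Lemma 5.1

Suppose $A$ is unbounded, so that $\|S(t)-I\|$ does not tend to zero as $t\downarrow0$. For some $c>0$, we can inductively choose decreasing times $t_j\le\min(T,4^{-j})$ and unit vectors $v_j$ with

$$|S(t_j)v_j-v_j|\ge2c,\qquad|S(t_{j+1})v_j-v_j|\le c.$$

Thus $D_j=S(t_j)-S(t_{j+1})$ satisfies $|D_jv_j|\ge c$.

We claim that $\sum_j|D_j\xi|=\infty$ for some $\xi$. Otherwise uniform boundedness gives $\sum_j|D_j\xi|\le C|\xi|$ for all $\xi$. Apply this to $\xi=\sum_{j\le k}\pm v_j$ with independent fair signs. Jensen's inequality gives $\mathbb E|D_j\xi|\ge c$ for $j\le k$, while $\mathbb E|\xi|\le\sqrt k$. So $ck\le C\sqrt k$ for every $k$, which is impossible.

Let $X$ be a strong solution from such a $\xi$. The coefficients are bounded on a ball around $\xi$, and the exit time from this ball is positive. If we cut off the integrands at that time, the integrals in (4) and the integral $\int_0^tB(X)\,dW$ have expected norm $O(\sqrt t)$. Since $\sum_j\sqrt{t_j}<\infty$, almost surely

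$$\sum_j|X(t_j)-S(t_j)\xi|<\infty,\qquad\sum_j\Big|\int_0^{t_j}B(X)\,dW\Big|<\infty.$$

The second bound and the integrability of $AX+F(X)$ give $\sum_j|X(t_j)-X(t_{j+1})|<\infty$. The first then gives $\sum_j|D_j\xi|<\infty$, a contradiction. ∎

### A.2 Proof of Theorem 5.2

By Lemma 5.1, we may absorb $A$ into $F$. First let $K$ be compact. Let $O$ be an open ball of radius $R$ on whose closure (3) holds with an Osgood modulus. Translate its centre to zero and absorb the constant into $\omega$.

Put $\phi(s)=\sqrt s\,\omega(\sqrt s)$. Then $\int_0^1ds/\phi(s)=\infty$. Moreover, $\phi(s)/\sqrt s$ is non-decreasing and $\phi(s)/s$ is non-increasing. In particular,

$$\phi(s)\le\phi(z)(1+s/z)\qquad(s\ge0,\ z>0). \tag{10}$$

**Step 1: an averaged tail norm.** Fix $\varepsilon\in(0,1]$ and an integer $k\ge R^2/\varepsilon$. Choose $N_0<\dots<N_k$ as follows, writing $Q_j=I-\Pi_{N_j}$. First require $|Q_0x|^2\le\varepsilon$ on $K$. Then, for $j\ge1$, require

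$$R|Q_jF(x)|\le\phi(\varepsilon),\qquad\|Q_jB(x)\|^2\le\phi(\varepsilon)\qquad\text{for }x\in\overline O\cap H_{N_{j-1}}.$$

This is possible because $\overline O\cap H_{N_{j-1}}$ and its images under $F$ and $B$ are compact.

Write $r_j=|Q_jx|$, let $\operatorname{av}$ denote the average over $j=1,\dots,k$, and set

$$V(x)=\varepsilon+\operatorname{av}r_j^2.$$

We have $V\le2\varepsilon$ on $K$. On $\overline O$ we have $\operatorname{av}r_{j-1}^2\le\operatorname{av}r_j^2+R^2/k\le V$, so (10) gives $\operatorname{av}\phi(r_{j-1}^2)\le2\phi(V)$. Comparing $x$ with $\Pi_{N_{j-1}}x$ in (3) gives

$$r_j|Q_jF(x)|\le\phi(\varepsilon)+\phi(r_{j-1}^2),\qquad\|Q_jB(x)\|^2\le2\phi(\varepsilon)+2\phi(r_{j-1}^2).$$

The averages of the left sides are therefore at most $3\phi(V)$ and $6\phi(V)$. By Itô's formula, while $X\in\overline O$ the process $V(X)$ has drift at least $-6\phi(V)$. Its quadratic variation has rate at most

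$$4\big(\operatorname{av}r_j\|Q_jB\|\big)^2\le24V\phi(V).$$

**Step 2: a hitting estimate.** With $c=R^2+2$, define

$$\psi(z)=\int_z^c\frac{s-z}{s\phi(s)}\,ds,\qquad0<z<c.$$

This function is positive and decreasing, and $\psi(0+)=\infty$ by monotone convergence. Also

$$\psi''(z)=\frac1{z\phi(z)},\qquad-\psi'(z)\le\frac{\sqrt z}{\phi(z)}\int_z^\infty s^{-3/2}ds=\frac2{\phi(z)}.$$

Hence $\psi(V(X))$ has drift at most $24$ while $X\in\overline O$.

For $q\le T$, let $E_q$ be the event that $X([q,t])\subset O$ and $X(t)\in K$ for some $t\in[q,T]$. Stop at the first time from $q$ onwards at which $X$ hits $K$ or leaves $O$, or at $T$. This gives

$$\mathbb P(E_q\mid\mathcal F_q)\le\frac{\psi(V(X(q)))+24T}{\psi(2\varepsilon)}\qquad\text{on }\{X(q)\in O\}. \tag{11}$$

Let $V_m$ be the function constructed for $\varepsilon=1/m$, and put

$$C_l=\{x\in\overline O:\psi(V_m(x))\ge\psi(2/m)/l\text{ for all }m\ge l\},\qquad K^O=\bigcup_{l\ge1}C_l.$$

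Each $C_l$ is closed and bounded, and $V_m\to0$ uniformly on it. Since $V_m$ dominates the squared distance to a finite-dimensional subspace, $C_l$ is compact. If $X(q)\in O\setminus K^O$, the right side of (11) tends to zero along a subsequence of $m$. Thus $E_q$ implies $X(q)\in K^O$ almost surely. Taking countable unions defines a set $K^O$ with the same property for every σ-compact $K$.

**Step 3: chaining.** Cover $H$ by countably many such balls. Define the σ-compact sets

$$K_0=K,\qquad K_{i+1}=K_i\cup\bigcup_OK_i^O,\qquad K^*=\bigcup_iK_i.$$

Outside one null set, the conclusion of Step 2 holds for every $K_i$, every ball of the cover and every rational $q$. Suppose such a path is in $K$ at time $t$. By continuity, rational points divide $[0,t]$ into finitely many intervals, on each of which the path stays in one ball. Applying Step 2 backwards through these intervals gives $X(0)\in K^*$. ∎

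### A.3 Consequences and variants

**Proof of Corollary 5.3.** For part 1, apply Theorem 5.2 to a σ-compact set carrying $\mu$. For part 2, note that $P(\cdot,t,\Gamma)$ vanishes on the dense set $H\setminus\Gamma^*$.

For part 3, let $K$ be a σ-compact set carrying the law of $X(T)$. Choose a countable set $D\subset H\setminus K^*$ that is dense in $H$. Given $\mathcal F_t$, the law of $X(T)$ is $\nu=P(X(t),T-t,\cdot)$, which is almost surely carried by $K$. For each $\xi\in D$, the measure $P(\xi,T-t,\cdot)$ is therefore singular to $\nu$.

The partitions into sets $\Gamma_N(y)$ are nested and generate the Borel σ-algebra. By convergence of likelihood ratios (Appendix B), almost surely

$$h_N(t,\xi)/h_N(t,X(t))\longrightarrow0\qquad\text{for all }\xi\in D.$$

Every ball centred at $X(t)$ meets $D$, and the claim follows. ∎

Both propositions use the next observation.

**Lemma A.1.** *Suppose there are densities at time $t$ and $\xi\mapsto P(\xi,t,\cdot)$ is weakly continuous. For each $\varepsilon>0$, every non-empty open set contains a ball on which $P(\cdot,t,K)\ge1-\varepsilon$ for one compact set $K$.*

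*Proof.* Take increasing compact sets $K_l$ whose union carries the reference measure. The sets $\{\xi:P(\xi,t,K_l)\ge1-\varepsilon\}$ are closed and cover $H$. Apply Baire's theorem. ∎

**Proof of Proposition 5.4.** We have $D_\xi X(0,\xi)=I$. So for some $\delta>0$ and all sufficiently small $t$, the event

$$\sup_{|\xi|<\delta}\|D_\xi X(t,\xi)-I\|\le\tfrac12$$

has probability greater than $1/2$. On this event, $X(t,\cdot)$ shrinks distances in that ball by a factor of at most two.

Suppose there are densities at time $t$. Lemma A.1 gives a compact $K$ and an infinite uniformly separated sequence $(\xi_j)$ in the ball with $P(\xi_j,t,K)\ge1/2$. With probability at least $1/2$, infinitely many of the points $X(t,\xi_j)$ lie in $K$. The two events intersect, which contradicts compactness. ∎

**Proof of Proposition 5.5.** We use the properties of mild solutions listed in Appendix B. Fix $t\le T$ and $0<\varepsilon<\min(t,1)$. Lemma A.1 gives $\xi$, $\delta>0$ and a compact $K_0$ with $P(\xi+\delta v,\varepsilon,K_0)\ge1-\varepsilon$ for $|v|\le1$.

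The laws $P(x,s,\cdot)$ with $x\in K_0$ and $s\le T$ form a weakly compact, hence tight, family. By the Markov property, there is a compact $K$ such that

$$P(\xi+\delta v,s,K)\ge1-2\varepsilon\qquad(|v|\le1,\ \varepsilon\le s\le t).$$

Let $X$ and $X'$ start at $\xi$ and $\xi+\delta v$. Taking expectations in (4) gives

$$S(t)v=\mathbb E\frac{X'(t)-X(t)}\delta-\int_0^tS(t-s)\,\mathbb E\frac{F(X'(s))-F(X(s))}\delta\,ds.$$

Both quotients are bounded in $L^2$, independently of $\xi$, $\delta$ and $v$. Discard the times $s<\varepsilon$. In each expectation, also discard the event that either solution is outside $K$ at that time. By Cauchy–Schwarz, the total error is at most $C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$.

What remains is built from averages over the compact sets

$$\delta^{-1}(K-K)\qquad\text{and}\qquad\{\delta^{-1}S(r)(F(x)-F(x')):0\le r\le t,\ x,x'\in K\}.$$

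Their closed convex hulls are compact, so the remainder lies in a compact set independent of $v$. As $\varepsilon$ is arbitrary, $S(t)$ maps the unit ball to a totally bounded set. The semigroup law covers $t>T$. ∎

### A.4 The coordinates

**Proof of Lemma 5.7.** Let $\rho_0(u)=e^{u/2}/\omega(e^{u/2})$. This function is non-decreasing, takes values in $(0,1]$, and is integrable at $-\infty$. Let $\rho$ be its convolution with the probability density proportional to $\operatorname{sech}(u/8)$. Then

$$\rho_0/2\le\rho\le1,\qquad0\le\rho'\le\rho/8,\qquad|\rho^{(k)}|\le C_k\rho.$$

The lower bound uses symmetry of the density. The derivative bounds follow from monotonicity and the corresponding bounds for the density. Since the density has a finite first moment, $\rho$ is also integrable at $-\infty$.

Set $G(s)=1/\rho(\log s)$. The first three claims follow by substitution and differentiation. Finally, $1/\lambda_n=\rho(-n\log4)$ is non-increasing and summable, so $n/\lambda_n\to0$. ∎

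We record some derivative bounds. We have $\|DZ_n\|\le2\sqrt{Z_n}$, $\|D^2Z_n\|\le2$ and $Z_n\ge4^{-n}$. The chain rule and Lemma 5.7 give, for $k\ge1$ and $m\ge j$,

$$\|D^k[\tau(Z_n)]\|\le C_k2^{kn},\qquad\|D^k[x_jx_m/\alpha(Z_j)]\|\le C_k2^{kj}.$$

Thus the $k$th derivative of $L|_{H_n}$ has norm at most $C_kn\lambda_n2^{kn}$. Also $\lambda_n\le C4^{n/8}$, so $n\lambda_n2^n\le C4^n$. Differentiating the inverse $M$ and using (8), we obtain, for all $x\in H$ and $k\ge0$,

$$\|D^k\beta_n(x)\|\le C_k4^{kn},\qquad\|D^k\Theta_n(x)\|\le C_k4^{kn}(1+|x|)e^{\lambda_n\tau(Z_n(x))}. \tag{12}$$

Fix a point of $H$ and $\delta>0$. On a sufficiently small ball around that point, $\tau(Z_n)\le\delta/2$ for all large $n$. Since $\lambda_n/n\to\infty$, on this ball

$$\|D^k\Theta_n\|\le C_k'e^{\delta\lambda_n}\qquad\text{for all }n\ge1,\ k\ge0. \tag{13}$$

**Proof of Lemma 5.8.** Smoothness into each $\mathcal E_\delta$ follows from (13), applied with $\delta/2$.

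For injectivity, suppose $\Theta(x)=\Theta(x')$ and $Z_n(x)>Z_n(x')$ for some $n$. Then (5) gives $|x_n|\le|x_n'|$, so

$$Z_{n+1}(x)-Z_{n+1}(x')\ge Z_n(x)-Z_n(x')>0.$$

Iterating contradicts the fact that both sequences tend to zero. By symmetry all the $Z_n$ agree, and hence $x=x'$.

With the later coordinates fixed, $x_n\mapsto\Theta_n(x)$ is an increasing bijection of $\mathbb R$ that fixes zero. Solving successively for $x_N,\dots,x_1$ shows that $\Theta(H_N)=H_N$.

For $y=\Theta(x)$ and every $s>0$,

$$\sum_{m\ge n}x_m^2\le s+\sum_{m\ge n}e^{-2\tau(s)\lambda_m}y_m^2.$$

Indeed, the indices with $Z_m\le s$ contribute at most $s$ in total, and (5) bounds the others. So whenever $\Theta(x^k)\to y$ in $\mathcal E$, the sequence $(x^k)$ is bounded with uniformly small tails. It is therefore relatively compact, and each limit point satisfies $\Theta(x)=y$. Taking $\Theta(x^k)=\Pi_ky$ proves surjectivity. Together with injectivity, the same observation proves that $\Theta^{-1}$ is continuous. ∎

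### A.5 Proof of Lemma 5.9

Fix $x,v\in H_N$. Write $G_n,\alpha_n,\alpha_n'$ for the values of $G,\alpha,\alpha'$ at $Z_n(x)$. The sequence $G_n$ is non-decreasing, and $G_n/b_n=Z_nG_n^2/\lambda_n$ is non-increasing. All constants below are independent of $N$, $x$ and $v$.

**Step 1: decay rates.** The equation $(I+L)F_0=-(\lambda_nx_n)_n$ gives $(F_0)_n=-\kappa_nx_n$, where

$$\kappa_n=b_nd_n,\qquad d_n=\alpha_n-2\sum_{m\ge n}\kappa_mx_m^2. \tag{14}$$

Subtracting consecutive equations gives

$$(1+2b_nx_n^2)\,d_n=d_{n+1}+\alpha_n-\alpha_{n+1}.$$

We claim that $0\le d_n\le G_n(1/b_n+\varepsilon_n)$. For $n>N$ this holds because $d_n=G_n\varepsilon_n$. Suppose it holds at $n+1$. Then the right side of the recursion is non-negative and is at most

$$\frac{G_{n+1}}{b_{n+1}}+G_nZ_n-G_{n+1}(Z_{n+1}-\varepsilon_{n+1})\le G_n\Big(\frac1{b_n}+x_n^2+\varepsilon_n\Big).$$

Dividing by $1+2b_nx_n^2$ proves the claim at $n$. Since $b_n\varepsilon_n=\alpha(\varepsilon_n)/\alpha(Z_n)\le1$, we conclude that

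$$0\le\kappa_n\le2G_n. \tag{15}$$

**Step 2: a Hardy inequality.** Define

$$(Ja)_n=|x_n|Z_n^{-3/4}\sum_{j\ge n}|x_j|Z_j^{-1/4}a_j.$$

Since $x_j^2\le Z_j-Z_{j+1}$, comparison with integrals gives

$$\sum_{j\ge n}x_j^2Z_j^{-3/4}\le4Z_n^{1/4},\qquad\sum_{n\le j}x_n^2Z_n^{-5/4}\le5Z_j^{-1/4}.$$

Schur's test, with weights $|x_n|Z_n^{-1/2}$ on the support of $x$, now gives $\|J\|_{\ell^2\to\ell^2}\le\sqrt{20}$.

From here on, let $a_j=G_j|v_j|$, and recall that $u_n=\sum_{m\ge n}x_mv_m$. Monotonicity of $G_n$ and $Z_n$ gives

$$\frac{|x_n|}{Z_n}\max\big(G_n|u_n|,\,G_{n+1}|u_{n+1}|\big)\le(Ja)_n. \tag{16}$$

**Step 3: the derivative.** Put $w_n=x_nD\kappa_n(x)v$ and $\kappa v=(\kappa_nv_n)_n$, so that $DF_0(x)v=-\kappa v-w$. Differentiating (14), with $DZ_n(x)v=2u_n$, gives

$$(I+L)w=f-2L(\kappa v)+(2b_nx_n\alpha_n'u_n)_n,\qquad f_n=-2\kappa_nx_n\alpha_n'u_n/\alpha_n.$$

Let $c_m=(\alpha_m'-\alpha_{m+1}')/(Z_m-Z_{m+1})$. Then

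$$|c_m|\le CG_{m+1}/Z_m.$$

If $Z_{m+1}\ge Z_m/2$, this follows from the bound on $\alpha''$. Otherwise it follows from $0<\alpha'\le G$.

Since $Z_m-Z_{m+1}=x_m^2+3\varepsilon_{m+1}$, telescoping gives

$$\alpha_n'u_n=\sum_{m\ge n}\big[\alpha_m'x_mv_m+c_m(x_m^2+3\varepsilon_{m+1})u_{m+1}\big].$$

Hence $(2b_nx_n\alpha_n'u_n)_n=Lz+g$, where

$$z_n=\alpha_n'v_n+c_nx_nu_{n+1},\qquad g_n=6b_nx_n\sum_{m\ge n}c_m\varepsilon_{m+1}u_{m+1}.$$

We have shown that

$$w=M(f+g)+ML(z-2\kappa v). \tag{17}$$

By (15) and (16), $|f_n|\le4(Ja)_n$ and $|z_n|\le a_n+C(Ja)_n$. To bound $g$, note that $\varepsilon_m/Z_m\le(\varepsilon_m/Z_m)^{1/4}\le(\varepsilon_m/Z_j)^{1/4}$ for $j>m$. Therefore

$$\sum_{m\ge n}|c_m|\varepsilon_{m+1}|u_{m+1}|\le C\sum_{m\ge n}\frac{\varepsilon_m}{Z_m}\sum_{j>m}|x_j|a_j\le C\varepsilon_n^{1/4}\sum_{j\ge n}|x_j|Z_j^{-1/4}a_j.$$

Lemma 5.7 gives $b_n=G(\varepsilon_n)/(Z_nG_n)\le Z_n^{-1}(Z_n/\varepsilon_n)^{1/4}$, so $|g_n|\le C(Ja)_n$. Combining these bounds with (8), (15), (17) and Step 2, we obtain

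$$|DF_0(x)v|^2\le C\sum_nG(Z_n(x))^2v_n^2. \tag{18}$$

**Step 4: integration along a segment.** Let $V_n=\sum_{m\ge n}v_m^2$, and consider only indices with $V_n>0$. Completing the square gives $Z_n(x+\theta v)\ge V_n(\theta-\theta_n)^2$ for some $\theta_n\in\mathbb R$. By Lemma 5.7,

$$\int_0^1G(Z_n(x+\theta v))^2d\theta\le G(V_n)^2\int_0^1\max\big(1,|\theta-\theta_n|^{-1/2}\big)d\theta\le CG(V_n)^2.$$

Now use (18) and $G(V_n)\le G(V_1)(V_1/V_n)^{1/8}$:

$$|F_0(x+v)-F_0(x)|^2\le CG(V_1)^2V_1^{1/4}\sum_nV_n^{-1/4}(V_n-V_{n+1})\le CG(V_1)^2V_1.$$

Since $V_1=|v|^2$ and $|v|G(|v|^2)\le2\omega(|v|)$, the lemma follows. ∎

### A.6 Proof of Theorem 5.6

Because $\lambda_n/n\to\infty$, the sequence $\sigma_n$ decays faster than every geometric sequence. On the other hand, the stationary variances $\gamma_n=\sigma_n^2/(2\lambda_n)$ of (6) satisfy

$$\gamma_n^{-1}=e^{o(\lambda_n)}. \tag{19}$$

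**Part 1.** By (12), both $B$ and $F-F_0$ are $C^\infty$ and are bounded together with each derivative. Lemma 5.9 and $\omega(r)\ge r$ give the modulus of $F$. Equation (7) gives

$$(D\Theta_j)\beta_n=\delta_{jn},\qquad(D\Theta_j)F_0=-\lambda_j\Theta_j, \tag{20}$$

where the second identity extends from $\bigcup_NH_N$ by continuity. Thus $D\Theta_j(x)B(x)v=\sigma_jv_j$, so $B(x)$ is injective. Its range contains every $H_N$.

**Part 2.** We prove a slightly more general statement, which we reuse for bridges. Let $\zeta$ be a continuous adapted $H$-valued process on a compact time interval. We claim that the unique strong solution of

$$dX=[F(X)+B(X)\zeta]\,dt+B(X)\,dW,\qquad X(0)=\xi, \tag{21}$$

is $\Theta^{-1}(Y)$, where

$$dY_n=(-\lambda_nY_n+\sigma_n\zeta_n)\,dt+\sigma_n\,dW_n,\qquad Y(0)=\Theta(\xi). \tag{22}$$

Differentiating the first identity in (20) along $\beta_n$ gives

$$D^2\Theta_j(\beta_n,\beta_n)+D\Theta_j\big((D\beta_n)\beta_n\big)=0.$$

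So, by (9) and Itô's formula, $\Theta(X)$ solves (22) whenever $X$ solves (21). This proves uniqueness.

For existence, let $Y$ solve (22). Integration by parts gives

$$\sup_t|Y_n(t)|\le|\Theta_n(\xi)|+C\sigma_n\sup_t|\zeta(t)|+2\sigma_n\sup_t|W_n(t)|.$$

The sequence on the right lies in $\mathcal E$ almost surely. Hence $Y$ is continuous in $\mathcal E$, and $\Pi_NY\to Y$ uniformly in time. By Lemma 5.8, $X^N=\Theta^{-1}(\Pi_NY)$ converges uniformly in time to $X=\Theta^{-1}(Y)$, almost surely.

By (7), $\Theta$ is a diffeomorphism of $H_N$. The finite-dimensional Itô formula and (20) give

$$dX^N=\Big[F_0+\tfrac12\sum_{n\le N}\sigma_n^2(D\beta_n)\beta_n\Big](X^N)\,dt+B(X^N)\Pi_N(\zeta\,dt+dW).$$

The coefficients are uniformly continuous, and their truncations converge uniformly by (12). The integrals therefore converge in probability, and $X$ solves (21). Taking $\zeta=0$ proves part 2, since $X$ inherits the Markov property from $Y$.

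**Part 3.** Let $(z_n)$ be independent standard normal variables. The semigroup of (6) is

$$R_tf(\eta)=\mathbb Ef\Big(\big(e^{-\lambda_nt}\eta_n+\sqrt{\gamma_n(1-e^{-2\lambda_nt})}\,z_n\big)_n\Big).$$

Take $f=\mathbf 1_{\Theta(\Gamma)}$, which is a Borel function of the coordinates by Lemma 5.8. Then $P(\xi,t,\Gamma)=R_tf(\Theta(\xi))$.

Fix $\delta>0$. By (19), the linear map

$$\eta\mapsto\Big(e^{-2\delta\lambda_n}\eta_n\big/\sqrt{\gamma_n(1-e^{-4\delta\lambda_n})}\Big)_n$$

is bounded from $\mathcal E_\delta$ to $\ell^2$. By the Cameron–Martin formula, $g=R_{2\delta}f$ is $C^\infty$ on $\mathcal E_\delta$, with every derivative bounded.

For $t>2\delta$, write $R_tf=R_{t-2\delta}g$. In this expectation, the argument of $g$ is a $C^\infty$ function of $(t,\eta)$ with values in $\mathcal E_\delta$. Each of its derivatives is locally bounded by a multiple of $1+\|(\sqrt{\gamma_n}z_n)_n\|_\delta$, which has all moments. We may therefore differentiate under the expectation to every order. Composing with $\Theta$, and noting that $\delta$ is arbitrary, proves part 3.

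**Part 4.** The measure $\nu=\bigotimes_n\mathcal N(0,\gamma_n)$ has full support in $\ell^2$, and hence in $\mathcal E$. Its image $\mu$ under $\Theta^{-1}$ therefore has full support in $H$.

With $q=e^{-\lambda_nt}$, the log transition density of $Y_n$ relative to $\mathcal N(0,\gamma_n)$ is

$$\ell_n(t,a,b)=-\tfrac12\log(1-q^2)+\frac{2qab-q^2(a^2+b^2)}{2\gamma_n(1-q^2)}.$$

Define

$$\log p_t(x,y)=\sum_n\ell_n\big(t,\Theta_n(x),\Theta_n(y)\big).$$

Near any point $(t_0,x_0,y_0)$ with $t_0>0$, estimates (13) and (19) bound the $k$th derivative of the $n$th term by $C_ke^{-t_0\lambda_n/2}$, for every $k\ge0$. So $p$ is positive and $C^\infty$. By the product measure criterion in Appendix B, it is the transition density with respect to $\mu$.

**Part 5.** Let $h(t,x)=p_{T-t}(x,y)$. By (20),

$$\big(B(x)^*\nabla\log h(t,x)\big)_n=\sigma_n\,\partial_a\ell_n\big(T-t,\Theta_n(x),\Theta_n(y)\big).$$

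If $X^c$ solves (2), apply (21)–(22) with $\zeta=B(X^c)^*\nabla\log h(t,X^c)$. Then $Y_n^c=\Theta_n(X^c)$ satisfies

$$dY_n^c=\lambda_n\frac{\Theta_n(y)-\cosh(\lambda_n(T-t))\,Y_n^c}{\sinh(\lambda_n(T-t))}\,dt+\sigma_n\,dW_n.$$

This is the scalar Ornstein–Uhlenbeck bridge equation. Its unique solution on $[0,T)$ is

$$Y_n^c(t)=\frac{\sinh(\lambda_n(T-t))\,\Theta_n(\xi)+\sinh(\lambda_nt)\,\Theta_n(y)}{\sinh(\lambda_nT)}+\sigma_n\int_0^t\frac{\sinh(\lambda_n(T-t))}{\sinh(\lambda_n(T-s))}\,dW_n(s).$$

This proves uniqueness.

Conversely, define $Y^c$ by this formula. Each coordinate tends to $\Theta_n(y)$ as $t\uparrow T$. The kernel of the stochastic integral is positive and increases to $1$ as $s\uparrow t$, so integration by parts gives

$$\sup_{t<T}|Y_n^c(t)|\le|\Theta_n(\xi)|+|\Theta_n(y)|+2\sigma_n\sup_{t\le T}|W_n(t)|.$$

By dominated convergence, $Y^c$ extends continuously to $[0,T]$ in $\mathcal E$, with $Y^c(T)=\Theta(y)$. Hence $X^c=\Theta^{-1}(Y^c)$ is continuous and ends at $y$.

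The process $\zeta=B(X^c)^*\nabla\log h(t,X^c)$ is continuous and adapted on $[0,T)$, and $Y^c$ solves (22) with this $\zeta$. By part 2, $X^c$ solves (2) on every $[0,T']$ with $T'<T$. Finally, the coordinates of (6) are independent, so its conditional law given its end point is the product of these scalar bridges. Applying $\Theta^{-1}$ identifies the law of $X^c$ as the conditional law of $X$. ∎

## B Further background

We use the following standard results. For the facts about SDEs and Gaussian measures, see Da Prato and Zabczyk (2014).

**Mild solutions.** Under the hypotheses of Proposition 5.5, equation (4) has a unique solution. It is Markov and mean-square continuous in $t$. It also satisfies $\mathbb E|X(t,\xi)-X(t,\xi')|^2\le C|\xi-\xi'|^2$ for $t\le T$.

**Likelihood ratios.** Let $\nu$ and $\nu'$ be probability measures. Let $\Gamma_N(y)$ be the cell containing $y$ in a nested sequence of countable partitions that generates the σ-algebra. Then $\nu'(\Gamma_N(y))/\nu(\Gamma_N(y))$ converges, for $\nu$-almost every $y$, to the density of the absolutely continuous part of $\nu'$.

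**Product measures.** Suppose two countable products of probability measures have equivalent factors. If the partial products of the densities converge to a positive finite limit almost surely under the reference product, then the products are equivalent and that limit is the density. This is a form of Kakutani's theorem.

**Cameron–Martin formula.** Let $z$ be a sequence of independent standard normal variables and let $f$ be bounded and Borel. For $m\in\ell^2$,

$$\mathbb Ef(z+m)=\mathbb E\Big[f(z)\exp\Big(\sum_nm_nz_n-\tfrac12|m|^2\Big)\Big].$$

This is a Fréchet $C^\infty$ function of $m$, and each of its derivatives is bounded on $\ell^2$.

**Schur's test.** Suppose a non-negative matrix $J$ and positive weights $\varphi$ satisfy $J\varphi\le c_1\varphi$ and $J^{\mathsf T}\varphi\le c_2\varphi$ coordinatewise. Then $\|J\|_{\ell^2\to\ell^2}\le\sqrt{c_1c_2}$.
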